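\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\sol}{\varphi}
\newcommand{\hsol}{\widehat\varphi}
\newcommand{\tsol}{\widetilde\varphi}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\uo}{\underline\omega}
\newcommand{\cF}{\mathcal F_\gamma^\rho}
\newcommand{\cT}{\mathcal T^\lambda_{d,D}}
\newcommand{\cU}{\mathcal U_{\sigma,\vartheta}}
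\newcommand{\cV}{\mathcal V_\sigma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Fully adaptive nonparametric\\ instrumental regression with two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data-driven estimation of a structural function from a response
$Y$, an endogenous regressor $Z$ and an instrument $W$. Johannes and Schwarz
selected the dimension of a least squares estimator assuming that the
eigenfunctions of the conditional expectation operator are known. Asin and
Johannes removed this assumption for bounded joint densities, errors with
twelve moments and dimensions up to $n^{1/4}$.

We select the dimension of the same estimator with a self-normalized penalty.
The resulting oracle inequality puts no condition on the dependence between
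$Z$ and $W$, and the errors need only be conditionally uniformly square
integrable. It yields the classical rates for every positive degree of
smoothness. Its variance term is smaller than the earlier ones, for some
operators by a power of $n$, and we prove that it cannot be reduced. We also
determine for which operators adaptation is possible without loss. The answer
changes if the errors are only assumed to have bounded variance, so the
integrability condition cannot be dropped.
\end{abstract}

\section{Nonparametric instrumental regression}

In instrumental regression, a response $Y$ is related to a vector $Z$ of
regressors by
\begin{subequations}\label{model}
\begin{equation}
Y=\sol(Z)+U,
\end{equation}
where $\E[U|Z]$ need not vanish. Information on the structural function $\sol$
comes from a vector $W$ of instruments satisfying
\begin{equation}
\E[U|W]=0.
\end{equation}
\end{subequations}
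We observe $n$ independent copies of $(Y,Z,W)$. Recovering $\sol$ is an inverse
problem with the unknown operator $Th=\E[h(Z)|W]$. Its minimax rates were found
by \citet{HH} and \citet{CR}, with estimators whose tuning depends on $\sol$
and $T$.

\citet{JS} choose the dimension $k$ of a least squares estimator from the data.
Let $\omega_j$ be the weights of the loss, let $\lambda_j$ describe the squared
singular values of $T$, and put $\Delta_j=\omega_j/\lambda_j$. For
$\omega_j\ge1$, their main result (Theorem~3.5) balances the squared bias
against $\delta_k/n$, where
\begin{equation}\label{delta}
\delta_k=k\Delta_k\,\frac{\log(\Delta_k\vee(k+2))}{\log(k+2)}.
\end{equation}
It assumes that $T$ is diagonal in the trigonometric basis, that $\sol$ has
smoothness at least $3/2$, and that $\E[U^4|W]$ is bounded. It matches their
lower bound only when replacing $\Delta_1+\dots+\Delta_k$ by the larger
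$\delta_k$ does not change the rate.

The closest later result is due to \citet{AJ}. For the $L^2$-loss they allow
non-diagonal operators, and also dependent data. They assume a bounded joint
density of $(Z,W)$, uniform bounds on $\sol$ and its approximations, and an
error which is a bounded function of $(Z,W)$ plus an independent variable with
twelve moments. Their variance term is again of the form \eqref{delta}, and
their dimension is at most $n^{1/4}$. The $L^2$-bounds of \citet{LM} and
\citet{Hor} lose logarithmic factors. \citet{BJ} treat linear functionals, and
\citet{CCK} the sup-norm. \citet{TS} analyze a discrepancy principle which
takes bounds on the statistical error as input.

Our main result, Theorem~\ref{thm:main}, improves the theorem of Johannes and
Schwarz, and that of Asin and Johannes for independent data, in four respects.
\begin{enumerate}
\item The dependence between $Z$ and $W$ is arbitrary. The operator need not be
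diagonal, and no joint density need exist.
\item There is no smoothness threshold. The classical Sobolev rates are attained
for every positive smoothness, and $\sol$ may be unbounded.
\item The errors need only be conditionally uniformly square integrable, and
the procedure uses no information on their distribution.
\item The term $\delta_k$ is replaced by
$\Delta_1+\dots+\Delta_k+\Delta_k\log\Delta_k$.
\end{enumerate}
Theorems~\ref{thm:price} and~\ref{thm:free} show that the last two improvements
are sharp.

With two moments, the least squares estimator does not concentrate well enough
for a deterministic penalty. We therefore split the sample into blocks and
measure how far the estimator can be moved by changing the signs of the
residuals block by block. This observable quantity has the right size in mean
square. Up to a small correction, a fixed multiple of it exceeds the stochastic
error except with exponentially small probability.

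Several ideas are borrowed. The selection rule is that of \citet{GL}, which
\citet{AJ} also use. Calibration by sign changes appears in \citet{ABR}.
Confidence sets from nearly median-unbiased block estimators are the subject of
\citet{KBW}, and block means controlled uniformly over directions are the tool
of \citet{LuM}. For Gaussian models with a known operator, penalties of the kind
in item~4 go back to \citet{CG} and \citet{Gol}, and \citet{Tsy} found that
adaptation can cost a logarithm under quadratic loss.

Section~\ref{sec:minimax} determines the minimax rate, which serves as a
benchmark. Section~\ref{sec:adapt} contains the adaptive estimator, its
optimality and illustrations. All proofs are in the appendix.

\section{Minimax optimal estimation}\label{sec:minimax}

\subsection{Basic model assumptions}

We call the law of $(Z,W)$ the design. The operator $T:L^2_Z\to L^2_W$ is a
contraction. As in \citet{JS}, orthonormal bases $\{e_j\}$ of $L^2_Z$ and
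$\{f_l\}$ of $L^2_W$ are given. We write $[h]_j=\langle h,e_j\rangle_Z$ and
$\|h\|_w^2=\sum_jw_j[h]_j^2$ for a positive sequence $w$. The loss is
$\|\cdot\|_\omega^2$. Vectors in $\mathbb R^k$ are identified with functions in
the span of $e_1,\dots,e_k$. The Euclidean norm is $|\cdot|$, and the spectral
norm is $\|\cdot\|$.

When $k$ is clear, $e(z)$ and $f(w)$ denote the vectors of the first $k$ basis
functions. Put
\[
T_k=\E[f(W)e(Z)^t],\qquad \wh T_k=\frac1n\sum_{i=1}^nf(W_i)e(Z_i)^t .
\]
The Galerkin solution and the least squares estimator are
\[
\sol_k=T_k^{-1}\E[Yf(W)],\qquad
\hsol_k=\wh T_k^{-1}\frac1n\sum_{i=1}^nY_if(W_i).
\]
The first is defined if $T_k$ is nonsingular. We set $\hsol_k=0$ if $\wh T_k$
is singular.

\subsubsection*{Regularity conditions}
Rates are computed over ellipsoids $\cF=\{h:\|h\|_\gamma^2\le\rho\}$ and over
the operator class $\cT$ of \citet{JS}. For $d,D\ge1$, this class consists of
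the operators for which all $T_k$ are nonsingular and
\[
d^{-1}\|h\|_\lambda^2\le\|Th\|_W^2\le d\|h\|_\lambda^2\quad(h\in L^2_Z),
\qquad\sup_k\|\diag(\lambda)^{1/2}T_k^{-1}\|^2\le D .
\]

\begin{assumption}\label{ass:w}
The sequences $\gamma,\omega,\lambda$ are positive with first term one. The
sequences $\lambda$, $\lambda/\omega$ and $\omega/\gamma$ are non-increasing,
and $\omega_j\ge1$ for all $j$.
\end{assumption}

We use two kinds of error classes. The class $\cV$ consists of the errors with
$\E[U|W]=0$ and $\E[U^2|W]\le\sigma^2$. For a function $\vartheta$ decreasing to
zero, $\cU$ is the subclass with
\[
\E[U^2\1\{|U|>x\}\,|\,W]\le\vartheta(x)\qquad\text{for all }x>0 .
\]
Such a function exists if a conditional moment of any order above two is
bounded. It also exists if $U$ has finite variance and is independent of $W$.
For a given design and an error class $\mathcal U$, let
$\cR_n(\tsol;\gamma,\mathcal U)$ be the supremum of $\E\|\tsol-\sol\|_\omega^2$
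over $\sol\in\cF$ and errors in $\mathcal U$.

Define
\[
\beta_k=\frac{\omega_k}{\gamma_k},\qquad\Delta_k=\frac{\omega_k}{\lambda_k},
\qquad S_k=\sum_{j=1}^k\Delta_j,\qquad\pi_k=S_k+\Delta_k\log\Delta_k ,
\]
and the two rates
\[
R_n^*=\max_{k\ge1}\min(\beta_k,S_k/n),\qquad
R_n^\circ=\max_{k\ge1}\min(\beta_k,\pi_k/n).
\]
Let $k_n^*$ be the largest $k$ with $S_k/n\le\beta_k$. By monotonicity,
\begin{equation}\label{balance}
R_n^*=\max(\beta_{k_n^*+1},S_{k_n^*}/n)=\min_{k\ge1}\max(\beta_{k+1},S_k/n).
\end{equation}
The same holds for $R_n^\circ$, with $\pi_k$ in place of $S_k$ and the
corresponding index $k_n^\circ$. Since $S_k\ge k$, the quantities $k_n^*$,
$k_n^\circ$ and $nR_n^*$ are finite and tend to infinity.

\subsection{Complexity of the problem: a lower bound}

Fix a design. Let $P_\sol$ be the law of the sample when $Y=T\sol(W)+V$, with
$V$ standard normal and independent of $(Z,W)$. Then \eqref{model} holds with
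$U=V+T\sol(W)-\sol(Z)$. The next result is Theorem~2.2 of \citet{JS}, in a form
which does not need their balance condition on the sequences.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:w} hold, let $T\in\cT$, and put
$c_0=\frac14\min(\rho,\frac1{4d})$. Every estimator satisfies
$\sup_{\sol\in\cF}\E_\sol\|\tsol-\sol\|_\omega^2\ge c_0R_n^*$.
\end{theorem}

\begin{remark}\label{rem:gauss}
These errors belong to our classes in two standard situations. First, if
$\sum_je_j^2/\gamma_j$ is bounded, then $\cF$ is uniformly bounded, so the
errors have bounded conditional moments of every order. Second, suppose that
for some $L\ge1$
\begin{equation}\label{density}
\E[h^2(Z)|W]\le L\|h\|_Z^2\qquad(h\in L^2_Z).
\end{equation}
This holds if the design has a density bounded by $L$ with respect to the
product of its marginals. The errors then lie in $\cV$ with $\sigma^2=1+L\rho$.
If moreover each $e_j$ is bounded and $\gamma_j\to\infty$, they lie in one class
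$\cU$. Indeed, for each $J$ the first $J$ terms of $\sol$ are uniformly bounded,
and the rest has conditional second moment at most
$L\rho\sup_{j>J}\gamma_j^{-1}$.
\end{remark}

\subsection{Minimax optimal estimation by dimension reduction}

The upper bound of \citet[Theorem~2.6]{JS} requires $\gamma_k\gtrsim k^3$, a
Cram\'er condition on the bases and further conditions on the sequences. Under
\eqref{density} none of them is needed.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:w} and \eqref{density} hold, and let $T\in\cT$. Let
$\hsol^*$ be the projection of $\hsol_{k_n^*}$ onto the ball
$\{\|h\|_\omega^2\le\rho\}$. Then $\cR_n(\hsol^*;\gamma,\cV)\le CR_n^*$ for all
$n$, where $C$ depends only on $d,D,L,\rho,\sigma$.
\end{theorem}

For such designs and $\sigma^2\ge1+L\rho$, the minimax rate is therefore
$R_n^*$, whatever the bases and the sequences in Assumption~\ref{ass:w}. The
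proof uses Cramer's rule to write $\hsol_k$ as a ratio of U-statistics, and does
not need $\wh T_k$ to be close to $T_k$ in norm. Related uses of random
determinants appear in \citet{DM} and \citet{BCG}.

\section{Adaptive estimation with two moments}\label{sec:adapt}

We now drop \eqref{density}. We only restrict the bases, in the same way as
\citet{AJ}.

\begin{assumption}\label{ass:b}
There is a known $\eta\ge1$ with $\sum_{j\le k}e_j^2\le\eta k$ and
$\sum_{l\le k}f_l^2\le\eta k$ for all $k$.
\end{assumption}

The trigonometric basis satisfies this with $\eta=2$. Let $\Delta_k^T$ and
$S_k^T$ be the squared spectral and Frobenius norms of
$\diag(\omega)^{1/2}T_k^{-1}$, both infinite if $T_k$ is singular. Define
$\wh\Delta_k$ and $\wh S_k$ in the same way from $\wh T_k$. For $n\ge2$, put
\[
\uo_k=\min_{j\le k}\omega_j,\qquad
\kappa_k^2=\frac{1000\,\eta k\log n}{n\,\uo_k}.
\]

\begin{definition}\label{def:est}
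(i) The collection of models is
$\wh\cK=\{k\ge1:100\,\kappa_k(\wh\Delta_k\vee1)^{1/2}\le1\}$.

(ii) For $k\in\wh\cK$ let $\wh K_k=192\lceil\log(3+k\wh\Delta_k)\rceil$ and
\[
\wh\Psi_k=\max_\eps\Big\|\wh T_k^{-1}\frac1n\sum_{i=1}^n
\eps_i\,f(W_i)\{Y_i-\hsol_k(Z_i)\}\Big\|_\omega ,
\]
where the maximum is over all sequences of signs $\eps_i=\pm1$ with period
$\wh K_k$. The penalty is
\[
\wh r_k=32\,\wh\Psi_k+\{(k+\wh S_k+\wh K_k\wh\Delta_k)/n\}^{1/2}.
\]

(iii) The contrast and the selected dimension are
\[
\Upsilon_k=\max_{l\in\wh\cK,\ l\ge k}
\big(\|\hsol_l-\hsol_k\|_\omega-\wh r_l\big)_+,\qquad
\wh k=\argmin_{k\in\wh\cK}\{\Upsilon_k+\wh r_k\},
\]
with ties resolved by the smallest index. The estimator $\hsol$ is the
projection of $\hsol_{\wh k}$ onto the ball $\{\|h\|_\omega^2\le n\}$. It is
zero if $\wh\cK$ is empty.
\end{definition}

The estimator depends only on the data, the bases and the loss. Its risk is
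described by the set $\cK_n=\{k:101\,\kappa_k(\Delta_k^T)^{1/2}\le1\}$ and by
\[
\pi_k^T=k+S_k^T+\Delta_k^T\log\Delta_k^T,\qquad
B_k^2=\sup_{l\ge k}\max\big(\|\sol-\sol_l\|_\omega^2,\
\uo_l\|\sol-\sol_l\|_Z^2\big).
\]
Here and in \eqref{cheb}, $l$ runs over the indices for which $T_l$ is
nonsingular. If all $\omega_j\ge1$, the second entry of the maximum can be
omitted.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:b} hold, and let $\omega$ be any positive sequence with
$\omega_1=1$. There is a numerical constant $C$ such that the following holds
for every design and every $\sol\in L^2_Z$.
\begin{enumerate}
\item[(i)] If the error belongs to $\cU$, then
\begin{equation}\label{oracle}
\E\|\hsol-\sol\|_\omega^2\le
C\min_{k\in\cK_n}\Big\{B_k^2+(1+\sigma^2)\frac{\pi_k^T}{n}\Big\}
\end{equation}
for all $n\ge\max(n_0,\|\sol\|_\omega^2)$, where $n_0$ depends only on
$\eta,\sigma,\vartheta$.
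\item[(ii)] If the error belongs to $\cV$, the same holds with a numerical
$n_0$, provided the minimum is restricted to those $k$ for which
\begin{equation}\label{cheb}
l+S_l^T\ge40000\,\sigma^2\Delta_l^T\log(3+l\Delta_l^T)
\qquad\text{for all }l\ge k .
\end{equation}
\end{enumerate}
\end{theorem}

The class $\cT$ is needed only to turn this inequality into a rate.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{ass:w} and~\ref{ass:b} hold. Let $N_n$ be the largest $k$
with $101^2D\kappa_k^2\Delta_k\le1$. For all large $n$, uniformly over the
designs with $T\in\cT$,
\[
\cR_n(\hsol;\gamma,\cU)\le C\,(R_n^\circ+\beta_{N_n+1}),
\]
where $C$ depends only on $d,D,\rho,\sigma$. If $\Delta_k\log\Delta_k=o(S_k)$,
the same holds over $\cV$. Moreover, $\beta_{N_n+1}=O(R_n^\circ)$ in each of the
following cases:
\begin{enumerate}
\item[(a)] $k\omega_k=O(\gamma_k)$, with $\lambda$ arbitrary;
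\item[(b)] $k\Delta_k=O(S_k)$ and $R_n^\circ\log n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
We always have $\pi_k\le3\delta_k$. For the $L^2$-loss, case (a) contains all
sequences admitted by \citet{JS}. Losses weaker than $L^2$ are covered by
Theorem~\ref{thm:main} as well. Suppose that $\omega$ is non-increasing,
$\gamma$ is non-decreasing, and the monotonicity conditions of
Assumption~\ref{ass:w} hold. Then Lemma~\ref{lem:link} bounds the right-hand
side of \eqref{oracle} by a multiple of $\min_k\max(\beta_k,\pi_k/n)$. The
minimum is over $k\log n\le cn\lambda_k$, which is the range of \citet{JS} up to
the constant $c$.

The gain can be a power of $n$. Let $\omega\equiv1$ and $k_i=2^{2^i}$ for
$i\ge0$. Put $\lambda_j=k_i^{-6}$ for $k_i\le j<k_{i+1}$, and
$\gamma_j=1/\lambda_{j-1}$, so that $\gamma_j\gtrsim j^3$. At $n=k_i^{12}$, the
choice $k=k_i$ gives $R_n^\circ\lesssim n^{-1/2}\log n$. On the other hand,
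$\beta_{k+1}\ge n^{-1/4}$ for $k<k_i$, and $\delta_k/n\ge n^{-5/12}$ for
$k\ge k_i$. Bounds based on \eqref{delta} are thus of order at least
$n^{-5/12}$.
\end{remark}

\subsection{Optimality of the rate and of the moment condition}

The rate $R_n^\circ$ may exceed $R_n^*$. The next result shows that an estimator
can improve on it only by losing at $\sol=0$, even when the design is known. It
is a constrained risk inequality in the manner of \citet{BL}.

\begin{theorem}\label{thm:price}
In the setting of Theorem~\ref{thm:lower}, let $0<x\le c_0/2$. For every $n$ and
every estimator,
\[
\sup_{\sol\in\cF}\E_\sol\|\tsol-\sol\|_\omega^2\le xR_n^\circ
\quad\Longrightarrow\quad
n\,\E_0\|\tsol\|_\omega^2\ge\frac{c_0}2\,(nR_n^*)^{1-16dx}.
\]
In particular, if the risk under $P_0$ is $O(1/n)$, then on each ellipsoid the
maximal risk exceeds $c_0R_n^\circ/2$ for all large $n$.
\end{theorem}

Fix $\omega$ and $\lambda$. Let $\mathcal G$ be the set of all $\gamma$
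satisfying Assumption~\ref{ass:w} and $k\omega_k=O(\gamma_k)$. By
Lemma~\ref{lem:gamma}, an estimator attaining $R_n^\circ$ for every
$\gamma\in\mathcal G$ has risk $O(1/n)$ under $P_0$. Hence no estimator attains
$R_n^\circ$ on all these ellipsoids and a faster rate on one of them, even along
a subsequence.

We say that \emph{adaptation is free} over a family of error classes if one
sequence of estimators satisfies $\cR_n(\tsol;\gamma,\mathcal U)=O(R_n^*)$ for
every $\gamma\in\mathcal G$ and every $\mathcal U$ in the family.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:w} and~\ref{ass:b} hold, and fix a design with
$T\in\cT$.
\begin{enumerate}
\item[(i)] Over the classes $\cU$, adaptation is free if and only if
$\Delta_k\log\Delta_k=O(S_k)$.
\item[(ii)] Suppose that $d':=\sup_k\|Te_k\|_\infty^2/\lambda_k<\infty$. Over
the classes $\cV$, adaptation is free if and only if
$\Delta_k\log\Delta_k=o(S_k)$. If this fails, no estimator attains even
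$R_n^\circ$ over $\cV$ for all $\sigma$ and all $\gamma\in\mathcal G$.
\end{enumerate}
Whenever adaptation is free, it is achieved by $\hsol$.
\end{theorem}

We have $d'<\infty$ if $T$ is diagonal in the trigonometric basis. So $\cU$
cannot be replaced by $\cV$ in Theorem~\ref{thm:main}(i), whatever the
estimator, even for the operators of \citet{JS}. The obstruction is the one
found by \citet{DLLO} for the estimation of a mean with unknown variance.

\subsection{Illustration: estimation of derivatives}

Let $Z$ and $W$ be uniform on $[0,1]$, and let both bases be trigonometric. The
weights $\omega_j=j^{2s}$, $s\ge0$, correspond to the estimation of the $s$-th
derivative. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and
infinity.

\begin{proposition}\label{prop:ex}
Uniformly over the designs with $T\in\cT$, the maximal risk of $\hsol$ over
$\cF$ and $\cU$ satisfies the following bounds.
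\begin{itemize}
\item[{\bf[fs]}] If $\gamma_j=j^{2p}$ and $\lambda_j=j^{-2a}$ with $p>s$ and
$a>0$, it is $O(n^{-2(p-s)/(2p+2a+1)})$. This also holds over $\cV$.
\item[{\bf[is]}] If $\gamma_j=j^{2p}$ and $\lambda_j=\exp(1-j^{2a})$ with $p>s$
and $a>0$, it is $O((\log n)^{-(p-s)/a})$.
\item[{\bf[ss]}] If $s=0$, $\lambda_j=\exp(1-j^{2a})$ and
$\gamma_j=\lambda_j^{-p}$ with $p>0$ and $0<a\le1/2$, it is $O(R_n^\circ)$, and
\[
R_n^\circ\asymp\Big(\frac{(\log n)^{\max(\frac1{2a}-1,\,1)}}{n}\Big)^{\frac p{p+1}},
\qquad
R_n^*\asymp\Big(\frac{(\log n)^{\frac1{2a}-1}}{n}\Big)^{\frac p{p+1}}.
\]
\end{itemize}
\end{proposition}

In {\bf[fs]} and {\bf[is]}, the assumptions of \citet{JS} require $p\ge3/2$. For
$s=0$, any estimator confined to the first $n^{1/4}$ basis functions, such as
that of \citet{AJ}, has maximal risk at least of order $n^{-p/2}$. The rate in
{\bf[fs]} is faster by a power of $n$ whenever $p+a<3/2$. In {\bf[ss]}, the term
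\eqref{delta} would give the numerator $(\log n)^{1/(2a)+1}/\log\log n$.

For $s=0$ and $\lambda_j=\exp(1-j^{2a})$ we have
$\Delta_k\log\Delta_k/S_k\asymp k^{\min(4a-1,\,2a)}$. In the setting of
Theorem~\ref{thm:free}, adaptation is therefore free over the classes $\cU$
exactly when $a\le1/4$. Over the classes $\cV$ it is free exactly when $a<1/4$.

\section{Conclusion}

With a self-normalized penalty, the least squares estimator adapts optimally
without known eigenfunctions, a joint density or moments above the second. Some
limitations remain. The bases are orthonormal for given marginals, and the rates
rely on the class $\cT$, as in the earlier work. We do not know whether the term
$\beta_{N_n+1}$ in Corollary~\ref{cor:rate} can be removed for irregular
sequences outside cases (a) and (b). Finally, the constants in
Definition~\ref{def:est} were chosen to keep the proofs short, and they are far
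too conservative for practical use.

\appendix
\section{Proofs}

\subsection*{Minimax theory}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k$. Put $x=4c_0\min(1,n\beta_k/S_k)$, $\mu_j^2=x/(n\lambda_j)$ and
$\sol_\theta=\sum_{j\le k}\theta_j\mu_je_j$ for $\theta\in\{-1,1\}^k$. Then
$\|\sol_\theta\|_\gamma^2\le xS_k/(n\beta_k)\le\rho$. If two sign vectors differ
only at $j$, the Kullback--Leibler divergence of their laws is
$2n\mu_j^2\|Te_j\|_W^2\le2dx\le1/2$. By Pinsker's inequality, their total
variation distance is at most $1/2$. The average of the two mean squared errors
in coordinate $j$ is therefore at least $\mu_j^2/4$. Averaging over $\theta$
bounds the maximal risk from below by $xS_k/(4n)=c_0\min(\beta_k,S_k/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=k_n^*$ and $G=LD\sum_{j\le k}\lambda_j^{-1}$. By \eqref{balance},
$G\le LDS_k\le LDnR_n^*$. Since $\|\sol\|_\omega^2\le\rho$, the projection does
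not increase the loss, and the loss is at most $4\rho$. If $G>n/8$, then
$R_n^*>1/(8LD)$ and we are done.

Otherwise, Lemma~\ref{lem:link} gives
$\|\sol-\sol_k\|_Z^2\le\|\sol-\sol_k\|_\omega^2\le(1+dD)\rho\beta_{k+1}$. Hence
Lemma~\ref{lem:det} applies with $\sigma_1^2=2\sigma^2+2L(1+dD)\rho$.
Distinguishing the cases $\Theta\ge1/2$ and $\Theta<1/2$, we obtain
\[
\E\|\hsol^*-\sol\|_\omega^2\le2\|\sol_k-\sol\|_\omega^2+8\E\|H\|_\omega^2
+16\rho\,\E(\Theta-1)^2\le C(\beta_{k+1}+S_k/n).
\]
The result follows from \eqref{balance}.
\end{proof}

\subsection*{Adaptive estimation: upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof $C$ denotes numerical constants, and $n\ge4000$, so that
$400\log n\le n$. Since $\|T_l\|\le1$ and $\omega_1=1$, we have
$S_l^T\ge\Delta_l^T\ge1$. Put
\[
\cK_n^+=\{l:99\,\kappa_l(\Delta_l^T)^{1/2}\le1\},\qquad
J_l=\big\{192(\lceil\log(3+l\Delta_l^T)\rceil+j):j=-1,0,1\big\}.
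\]
If $l\in\cK_n^+$, then $l\Delta_l^T\le n$, and every $K\in J_l$ satisfies
\begin{equation}\label{Kbounds}
192\max\{1,\log(l\Delta_l^T)-1\}\le K\le
\min\{400\log n,\ 576\log(3+l\Delta_l^T)\}.
\end{equation}

\emph{Step 1: the empirical matrices.} For a sign sequence $\eps$, let
\[
\Xi_l^\eps=\frac1n\sum_{i=1}^n\eps_i\{f(W_i)e(Z_i)^t-T_l\}.
\]
Let $\Omega$ be the event that $\|\Xi_l^\eps\|\le\kappa_l\uo_l^{1/2}$ for all
$l$ with $\kappa_l\le1$ and all $\eps$ with period at most $400\log n$. There
are at most $n$ such indices and $2n^{278}$ such sequences. By
Assumption~\ref{ass:b}, Theorem~\ref{thm:tropp} applies to $n\Xi_l^\eps$ with
$M=2\eta l$ and $v=n\eta l$. Since $\kappa_l\uo_l^{1/2}\le1$, each inequality
fails with probability at most $2ln^{-300}$. Hence $\P(\Omega^c)\le n^{-2}$.

On $\Omega$ we have $|\Xi_l^\eps x|\le\kappa_l\|x\|_\omega$ for all $x$. If
$u=\kappa_l(\Delta_l^T)^{1/2}<1$, it follows that
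\begin{equation}\label{perturb}
\|T_l^{-1}\Xi_l^\eps x\|_\omega\le u\|x\|_\omega,\qquad
\frac{\|T_l^{-1}z\|_\omega}{1+u}\le\|\wh T_l^{-1}z\|_\omega
\le\frac{\|T_l^{-1}z\|_\omega}{1-u}
\end{equation}
for all $x$ and $z$. The second assertion follows from the first with
$\eps\equiv1$, because then $\wh T_l=T_l(I+T_l^{-1}\Xi_l^\eps)$. The same
argument applies with $T_l$ and $\wh T_l$ exchanged. On $\Omega$ we conclude
that
\[
\cK_n\subset\wh\cK\subset\cK_n^+ .
\]
Moreover, for $l\in\wh\cK$ the ratios $\wh\Delta_l/\Delta_l^T$ and
$\wh S_l/S_l^T$ lie in $[1/2,2]$. In particular $\wh K_l\in J_l$.

\emph{Step 2: block means.} Fix $l\in\cK_n^+$ and $K\in J_l$. Both are
deterministic. Split $\{1,\dots,n\}$ into its residue classes $I_1,\dots,I_K$
modulo $K$, of sizes $m_b$. The weights $p_b=m_b/n$ lie in $[1/(2K),2/K]$. Put
$\zeta_b=\zeta_b'+\zeta_b''$, where
\[
\zeta_b'=\frac1{m_b}\sum_{i\in I_b}T_l^{-1}f(W_i)U_i,\qquad
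\zeta_b''=\frac1{m_b}\sum_{i\in I_b}T_l^{-1}f(W_i)(\sol-\sol_l)(Z_i).
\]
Both vectors are centered, the second by the definition of $\sol_l$. Write
\[
a_l^2=\uo_l\|\sol-\sol_l\|_Z^2,\qquad t^2=(l+S_l^T+K\Delta_l^T)/n,\qquad
\theta_{l,K}=t/4+a_l .
\]
By \eqref{Kbounds}, $\eta l/m_b\le\kappa_l^2\uo_l$. For $\|h\|_\omega=1$ we
thus have
\begin{equation}\label{moments}
\E\langle h,\zeta_b'\rangle_\omega^2\le\frac{\sigma^2\Delta_l^T}{m_b},\quad
\E\|\zeta_b'\|_\omega^2\le\frac{\sigma^2S_l^T}{m_b},\quad
\E\|\zeta_b''\|_\omega^2\le\frac{\eta l\Delta_l^T}{m_b}\|\sol-\sol_l\|_Z^2
\le\frac{a_l^2}{99^2}.
\end{equation}
We claim that
\begin{equation}\label{median}
\P(\langle h,\zeta_b\rangle_\omega\le\theta_{l,K})\ge0.45
\end{equation}
in case (i) for $n\ge n_0$, and in case (ii) if $l$ satisfies the inequality
in \eqref{cheb}.

By \eqref{moments}, $\P(\|\zeta_b''\|_\omega>a_l)\le99^{-2}$. It therefore
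suffices to show $\P(X\le y)\ge0.46$, where
\[
X=(m_b/\Delta_l^T)^{1/2}\langle h,\zeta_b'\rangle_\omega,\qquad
y^2=\frac{m_bt^2}{16\Delta_l^T}\ge\frac1{32}+\frac{l+S_l^T}{32K\Delta_l^T}
\]
and $y>0$. If $l+S_l^T\ge64\sigma^2K\Delta_l^T$, Chebyshev's inequality gives
$\P(X\le y)\ge1/2$. By \eqref{Kbounds}, this settles case (ii).

In case (i), note that $y\ge1/6$ and $X=m_b^{-1/2}\sum_{i\in I_b}g(W_i)U_i$,
where $\E g^2(W)\le1$ and $g^2\le\eta l$. Let $\alpha$ be as in
Lemma~\ref{lem:clt}. If $\eta l\le\alpha m_b$, that lemma applies. Otherwise
$\alpha<\eta l/m_b\le\kappa_l^2\le1/\Delta_l^T$ and $l>\alpha n/(2\eta K)$.
Then $l/(K\Delta_l^T)\ge\alpha^2n/(2\eta K^2)$. This exceeds $64\sigma^2$ for
$n\ge n_0(\eta,\sigma,\vartheta)$, so Chebyshev's inequality applies again. This
proves \eqref{median}.

Now apply Lemma~\ref{lem:self} in $(\mathbb R^l,\|\cdot\|_\omega)$. By
\eqref{moments} we may take $v=4\sigma^2K\Delta_l^T/n+a_l^2$ and
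$\bar v=4\sigma^2KS_l^T/n+a_l^2$. Denote the function and the random variable of
that lemma by $\Psi_{l,K}$ and $Q_{l,K}$. The inequality
$\Delta\log l\le\Delta\log\Delta+l$ and \eqref{Kbounds} give
$K\Delta_l^T\le C\pi_l^T$. Also
$Ke^{-K/50}\le Ce^{-K/64}\le C(l\Delta_l^T)^{-3}$ by \eqref{Kbounds}. Hence
\begin{equation}\label{twobounds}
\E\Psi_{l,K}(0)^2\le C\Big(a_l^2+\frac{\sigma^2\pi_l^T}n\Big),\qquad
\E(Q_{l,K}-\theta_{l,K})_+^2\le\frac C{l^3}\Big(a_l^2+\frac{\sigma^2}n\Big).
\end{equation}

\emph{Step 3: the penalty.} We work on $\Omega$. Let $l\in\wh\cK$, $K=\wh K_l$
and $x=\hsol_l-\sol_l$. For every $K$-periodic sign sequence,
\begin{equation}\label{identity}
T_l^{-1}\frac1n\sum_{i=1}^n\eps_if(W_i)\{Y_i-\hsol_l(Z_i)\}
=\sum_{b=1}^K\eps_bp_b(\zeta_b-x)-T_l^{-1}\Xi_l^\eps x .
\end{equation}
We use \eqref{perturb} with $u\le1/99$. It gives
$\Psi_{l,K}(x)\le(1+u)\wh\Psi_l+u\|x\|_\omega$. The inequality in
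Lemma~\ref{lem:self}(ii) holds for all $x$ simultaneously, so
\[
\|x\|_\omega\le24(1+u)\wh\Psi_l+24u\|x\|_\omega+Q_{l,K}.
\]
Therefore $\|x\|_\omega\le32\wh\Psi_l+2Q_{l,K}$. The second summand of $\wh r_l$
lies between $t/2$ and $2t$. It follows that
\begin{equation}\label{cover}
\|\hsol_l-\sol\|_\omega-\wh r_l\le\|\sol_l-\sol\|_\omega+2a_l
+2\max_{K\in J_l}(Q_{l,K}-\theta_{l,K})_+ .
\end{equation}
For $\eps\equiv1$, the left-hand side of \eqref{identity} vanishes. This gives
$(1-u)\|x\|_\omega\le\Psi_{l,K}(0)$. Using \eqref{identity} and \eqref{perturb}
once more,
\[
\wh\Psi_l\le(1-u)^{-1}\{\Psi_{l,K}(0)+(1+u)\|x\|_\omega\}\le3\Psi_{l,K}(0).
\]
Summing \eqref{twobounds} over the three values in $J_k$, we obtain for
$k\in\cK_n$
\begin{equation}\label{width}
\E[\wh r_k^{\,2}\1_\Omega]\le C\{B_k^2+(1+\sigma^2)\pi_k^T/n\}.
\end{equation}

\emph{Step 4: selection.} Fix $k\in\cK_n$, satisfying \eqref{cheb} in case (ii).
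On $\Omega$ put
\[
\Gamma=\max_{l\in\wh\cK,\ l\ge k}\big(\|\hsol_l-\sol\|_\omega-\wh r_l\big)_+ .
\]
By \eqref{cover}, \eqref{twobounds} and summation over $l$, we have
$\E[\Gamma^2\1_\Omega]\le C(B_k^2+\sigma^2/n)$. The triangle inequality gives
$\Upsilon_k\le2\Gamma+\wh r_k$. The distance
$\|\hsol_{\wh k}-\hsol_k\|_\omega$ is at most $\Upsilon_k+\wh r_{\wh k}$ if
$\wh k\ge k$, and at most $\Upsilon_{\wh k}+\wh r_k$ otherwise. By the
definition of $\wh k$, it is at most $2(\Upsilon_k+\wh r_k)$ in both cases. Thus
\[
\|\hsol_{\wh k}-\sol\|_\omega\le5(\Gamma+\wh r_k)\qquad\text{on }\Omega .
\]
Since $\|\sol\|_\omega^2\le n$, the projection does not increase the loss, and
$\Omega^c$ contributes at most $4n\P(\Omega^c)\le4/n$ to the risk. Together with
\eqref{width} and $\pi_k^T\ge1$, this proves \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Lemma~\ref{lem:link}, we have $\{1,\dots,N_n\}\subset\cK_n$,
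$B_k^2\le(1+dD)\rho\beta_{k+1}$ and $\pi_k^T\le C\pi_k$. Take
$k=\min(k_n^\circ,N_n)$ in \eqref{oracle} and use \eqref{balance} for
$R_n^\circ$. This proves the first bound.

Suppose that $\Delta_l\log\Delta_l=o(S_l)$. Treating the cases
$\Delta_l\le\sqrt l$ and $\Delta_l>\sqrt l$ separately, and using $S_l\ge l$, we
get $\Delta_l\log(3+lD\Delta_l)=o(S_l)$. By Lemma~\ref{lem:link}, \eqref{cheb}
holds for all large $k$, uniformly over $\cT$. Since
$\min(k_n^\circ,N_n)\to\infty$, part (ii) of Theorem~\ref{thm:main} applies.

In case (a), let $k=N_n+1$. Then $n\lesssim k\Delta_k\log n$, and hence
$\log n\lesssim\log(k\Delta_k)$ for large $n$. It follows that
\[
\beta_k\lesssim\frac1k\lesssim\frac{\Delta_k\log(k\Delta_k)}n
\le\frac{2\Delta_k\log\Delta_k+k}n\le\frac{2\pi_k}n .
\]
So $\beta_k\lesssim\min(\beta_k,\pi_k/n)\le R_n^\circ$. In case (b), the index
$k=k_n^\circ$ satisfies $k\Delta_k\log n/n\lesssim R_n^\circ\log n\to0$. Hence
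$k_n^\circ\le N_n$ for large $n$, and $\beta_{N_n+1}\le R_n^\circ$.
\end{proof}

\subsection*{Adaptive estimation: lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $r\le xR_n^\circ$ be the maximal risk, and let $k$ attain the maximum
defining $R_n^\circ$. Then $\beta_k\ge R_n^\circ$ and $\pi_k/n\ge R_n^\circ$. By
Theorem~\ref{thm:lower},
\[
\min(\beta_k,S_k/n)\le R_n^*\le r/c_0\le R_n^\circ/2 .
\]
The minimum is therefore $S_k/n$. This gives $\Delta_k\le nR_n^*$ and
$\Delta_k\log\Delta_k\ge nR_n^\circ/2$.

Let $\sol=\mu e_k$ with $\omega_k\mu^2=8r$. It belongs to $\cF$, because
$8r\le4c_0\beta_k\le\rho\beta_k$. Let $A=\{\|\tsol\|_\omega^2\ge2r\}$. On $A^c$
the loss at $\sol$ exceeds $2r$, so $P_\sol(A)\ge1/2$. The data processing
inequality gives
\[
\tfrac12\log\frac1{P_0(A)}-\log2\le KL(P_\sol,P_0)
\le\frac{nd\lambda_k\mu^2}2=\frac{4dnr}{\Delta_k}\le8dx\log\Delta_k .
\]
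Hence $\E_0\|\tsol\|_\omega^2\ge2rP_0(A)\ge\frac r2\Delta_k^{-16dx}$. The first
claim follows from $r\ge c_0R_n^*$ and $\Delta_k\le nR_n^*$. For the second,
take $x=c_0/2$, and note that $16dx\le1/2$ and $nR_n^*\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Under either condition we have $R_n^\circ=O(R_n^*)$. So $\hsol$ has the required
property by Corollary~\ref{cor:rate}(a).

For necessity, fix $\gamma$ and $(n_k)$ as in Lemma~\ref{lem:gamma}. Since
$\gamma_j\ge j^3$ and $e_j^2\le\eta j$, Remark~\ref{rem:gauss} shows that the
errors under all $P_\sol$, $\sol\in\cF$, lie in one class
$\mathcal U_{\sigma_0,\vartheta_0}$.

(i) Suppose that $\tsol$ adapts freely. By Lemma~\ref{lem:gamma}, its risk under
$P_0$ is $O(1/n)$. Theorem~\ref{thm:price} then gives $R_n^\circ=O(R_n^*)$. At
$n=n_k$ this reads $\pi_k=O(S_k)$.

(ii) Suppose that $\Delta_k\log\Delta_k\ge c\pi_k$ for some $c>0$ and all $k$ in
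an infinite set, to which we restrict $k$. Then $\Delta_k\to\infty$. Suppose
also that $\tsol$ attains $R_n^\circ$ over every $\cV$ and for every sequence in
$\mathcal G$. Fix $x>0$ and put
\[
n=n_k,\qquad q=\frac{\log\Delta_k}{4n}\le\frac14,\qquad
\sol=\mu e_k\quad\text{with}\quad\mu^2=\frac{xq}{\lambda_k}.
\]
Then $\|\sol\|_\omega^2=xq\Delta_k\le x\pi_k/n\le x\beta_k/k$, so $\sol\in\cF$
for large $k$.

Let $\xi$ be a Bernoulli variable with mean $q$, independent of $(V,Z,W)$. Let
$P'$ be the law of the sample when
\[
Y=V+(1-\xi/q)\,T\sol(W).
\]
Here $\E[Y|W]=0$ and $\E[Y^2|W]\le1+xd'$. So under $P'$ the structural function
is zero, and the error lies in a class $\cV$ which does not depend on $k$. By
Lemma~\ref{lem:gamma}, the risk under $P'$ is at most $C_x/n$.

Considering the event that all $\xi_i$ vanish, we see that
$P'\ge(1-q)^nP_\sol\ge\Delta_k^{-1/2}P_\sol$. Therefore
\[
\E_\sol\|\tsol\|_\omega^2\le C_x\Delta_k^{1/2}/n=o(\|\sol\|_\omega^2).
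\]
For large $k$, the risk under $P_\sol$ is thus at least
$\|\sol\|_\omega^2/2\ge cx\pi_k/(8n)=cxR_n^\circ/8$. Since $x$ is arbitrary,
this contradicts $\cR_n(\tsol;\gamma,\mathcal V_{\sigma_0})=O(R_n^\circ)$.
\end{proof}

\subsection*{Illustration}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
We apply Corollary~\ref{cor:rate}.

{\bf[fs]} Here $\pi_k\asymp S_k\asymp k\Delta_k=k^{2a+2s+1}$ and
$\Delta_k\log\Delta_k=o(S_k)$. Hence $k_n^\circ\asymp n^{1/(2p+2a+1)}$, and case
(b) applies.

{\bf[is]} For $k=\lfloor(\frac12\log n)^{1/(2a)}\rfloor$ and large $n$, we have
$k\le N_n$ and $\pi_k/n\le n^{-1/3}$. So $R_n^\circ$ and $\beta_{N_n+1}$ are both
$O(\beta_{k+1})$, which is the stated rate.

{\bf[ss]} Case (a) applies. Comparison with an integral gives
$S_k\asymp k^{1-2a}\Delta_k$, so $\pi_k\asymp k^{\max(1-2a,\,2a)}\Delta_k$. The
ratios $\Delta_{k+1}/\Delta_k$ are bounded. We may therefore balance
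$\Delta_k^{-p}\asymp k^\nu\Delta_k/n$, where $\nu$ is the relevant exponent. This
yields $k\asymp(\log n)^{1/(2a)}$ and the rate $(k^\nu/n)^{p/(p+1)}$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:link}
Let $T\in\cT$, and let $w$ be a positive sequence with $w/\lambda$
non-decreasing. Then
$\|\sol-\sol_k\|_w^2\le(1+dD)\sum_{j>k}w_j[\sol]_j^2$. If $\omega/\lambda$ is
non-decreasing, then $\Delta_k^T\le D\Delta_k$ and $S_k/d\le S_k^T\le DS_k$.
\end{lemma}

\begin{proof}
Let $h=\sum_{j>k}[\sol]_je_j$ and $x=T_k^{-1}\E[f(W)h(Z)]$, so that
$\sol-\sol_k=h-x$. We have $\|x\|_\lambda^2\le D\|Th\|_W^2\le dD\|h\|_\lambda^2$.
By monotonicity, $\|x\|_w^2\le(w_k/\lambda_k)\|x\|_\lambda^2\le dD\|h\|_w^2$.
Since $x$ and $h$ are orthogonal, the first claim follows.

The bound on $\Delta_k^T$ follows from the definition of $\cT$. Row $j$ of
$T_k^{-1}$ has squared norm at most $D/\lambda_j$. It has inner product one with
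column $j$ of $T_k$, whose squared norm is at most $d\lambda_j$. So its squared
norm is at least $1/(d\lambda_j)$. Multiply by $\omega_j$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:det}
Let Assumption~\ref{ass:w} and \eqref{density} hold, and let $T\in\cT$. Suppose
that $\E[(Y-\sol_k(Z))^2|W]\le\sigma_1^2$ and
$G:=LD\sum_{j\le k}\lambda_j^{-1}\le n/8$. There are a random variable $\Theta$
and a random vector $H$ such that $\hsol_k-\sol_k=H/\Theta$ on $\{\Theta\ne0\}$,
and
\[
\E(\Theta-1)^2\le\frac{2G}n,\qquad\E H_j^2\le\frac{3\sigma_1^2D}{n\lambda_j}.
\]
\end{lemma}

\begin{proof}
Put $a_i=T_k^{-1}f(W_i)$, $c_i=e(Z_i)$ and $R_i=Y_i-\sol_k(Z_i)$. Let
$u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$, and let
$(n)_r=n(n-1)\cdots(n-r+1)$. For $v\in\mathbb R^k$, the matrices
$X_i=a_i(c_i+R_iv)^t$ are independent with mean $I$. Define
\[
\Theta(v)=\frac{n^k}{(n)_k}\det\Big(\frac1n\sum_{i=1}^nX_i\Big),\qquad
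\Theta=\Theta(0),\qquad H_j=\Theta(u_j)-\Theta(0).
\]
Apply the identity $\det(A+zu_j^t)=\{1+(A^{-1}z)_j\}\det A$ with
$A=T_k^{-1}\wh T_k$ and $z=n^{-1}\sum_ia_iR_i$. It shows that
$\hsol_k-\sol_k=H/\Theta$ on $\{\Theta\ne0\}$.

Let $\mathcal D$ be the symmetric $k$-linear form with
$\mathcal D(M,\dots,M)=\det M$. If $X$ has rank at most one, then $\det(M+tX)$ is
affine in $t$ for every $M$. By polarization, $\mathcal D$ vanishes whenever $X$
fills two of its arguments. So $\Theta(v)$ is the average of
$\mathcal D(X_{i_1},\dots,X_{i_k})$ over distinct indices. Writing
$X_i=I+(X_i-I)$ gives
\begin{equation}\label{hoeffding}
\Theta(v)=1+\sum_{r=1}^k\frac1{(n)_r}\sum_{i_1<\dots<i_r}
\Phi_r(X_{i_1}-I,\dots,X_{i_r}-I).
\end{equation}
Here $\Phi_r(M_1,\dots,M_r)=(k)_r\mathcal D(M_1,\dots,M_r,I,\dots,I)$ is the
coefficient of $t_1\cdots t_r$ in $\det(I+\sum_it_iM_i)$. By Sylvester's
determinant identity,
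\[
\Phi_r(X_1,\dots,X_r)=\det\big((c_i+R_iv)^ta_l\big)_{i,l\le r}=:F_r(v).
\]
The summands in \eqref{hoeffding} belonging to different index sets are
orthogonal. Centering all arguments is an orthogonal projection in $L^2$. Both
facts also apply to the difference defining $H_j$. Hence
\[
\E(\Theta-1)^2\le\sum_{r=1}^k\frac{\E F_r(0)^2}{r!\,(n)_r},\qquad
\E H_j^2\le\sum_{r=1}^k\frac{\E\{F_r(u_j)-F_r(0)\}^2}{r!\,(n)_r}.
\]

If $\ell$ is linear and $\E\,yy^t\preceq\diag(w)$, then
$\E\,\ell(y)^2\le\sum_\nu w_\nu\ell(u_\nu)^2$. Apply this successively to
$c_1,\dots,c_r$, conditionally on the instruments and with $w\equiv L$. Then
apply it to $a_1,\dots,a_r$, with $w=D/\lambda$. When all these vectors are
standard basis vectors, the determinant is $\pm1$ if the two lists of indices
have no repetitions and are permutations of each other. Otherwise it is zero.
Thus $\E F_r(0)^2\le r!\,G^r$.

The difference $F_r(u_j)-F_r(0)$ is a sum of $r$ determinants, each with one
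$c_i$ replaced by $R_iu_j$, because two replaced rows would be proportional. By
the same argument, each has second moment at most
$r!\,\sigma_1^2(D/\lambda_j)G^{r-1}$. Finally, $k\le G\le n/8$ gives
$G^{r-1}/(n)_r\le4^{1-r}/n$. The claims follow from $\sum_r4^{1-r}\le2$ and
$\sum_rr^24^{1-r}\le3$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~1.6]{Tro}}]\label{thm:tropp}
Let $X_1,\dots,X_n$ be independent centered $k\times k$ matrices with
$\|X_i\|\le M$. If $\|\sum_i\E X_iX_i^t\|\le v$ and $\|\sum_i\E X_i^tX_i\|\le v$,
then for all $t>0$
\[
\P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{v+Mt/3}\Big).
\]
\end{theorem}

The next lemma is the basis of the penalty. It takes the place of Talagrand's
inequality.

\begin{lemma}\label{lem:self}
Let $K$ be a positive multiple of $16$, and let $p_b\in[1/(2K),2/K]$. Let
$\zeta_1,\dots,\zeta_K$ be independent random vectors in a Euclidean space.
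Suppose that $\E|\zeta_b|^2\le\bar v$ and $\E\langle h,\zeta_b\rangle^2\le v$ for
all $b$ and all unit vectors $h$. Put
\[
\Psi(x)=\max_{\eps\in\{-1,1\}^K}\Big|\sum_b\eps_bp_b(\zeta_b-x)\Big|
=\sup_{|h|\le1}\sum_bp_b|\langle h,\zeta_b-x\rangle| .
\]
The following holds with a numerical constant $C$.
\begin{enumerate}
\item[(i)] $\E\Psi(0)^2\le C(v+\bar v/K)$.
\item[(ii)] There is a random variable $Q\ge0$ such that $|x|\le24\Psi(x)+Q$ for
all $x$. If $\theta\ge0$ satisfies $\P(\langle h,\zeta_b\rangle\le\theta)\ge0.45$
for all $b$ and all unit vectors $h$, then $\E(Q-\theta)_+^2\le Cve^{-K/50}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Psi(0)\le2M$, where
$M=K^{-1}\sup_{|h|\le1}\sum_b|\langle h,\zeta_b\rangle|$. Let $\eps_b$ be
independent random signs. Symmetrization and the contraction principle
\citep[Chapter~11]{BLM} give
\[
\E M\le\sqrt v+\frac2K\,\E\Big|\sum_b\eps_b\zeta_b\Big|
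\le\sqrt v+2\sqrt{\bar v/K}.
\]
Omitting $\zeta_b$ changes $M$ by at most $|\zeta_b|/K$. By the Efron--Stein
inequality, the variance of $M$ is at most $\bar v/K$.

(ii) For a nonempty set $I$ of indices, let $\bar\zeta_I$ be the arithmetic mean
of the $\zeta_b$ with $b\in I$. The second expression for $\Psi$ shows that
\begin{equation}\label{subset}
|\bar\zeta_I-x|\le2K\Psi(x)/\#I .
\end{equation}
Let $I=\{1,\dots,K/2\}$ and $h=\bar\zeta_I/|\bar\zeta_I|$, or a fixed unit vector
if $\bar\zeta_I=0$. Let $Q$ be the $(K/8)$-th smallest of the numbers
$\langle h,\zeta_b\rangle_+$, $b>K/2$. There is a set $I'$ of $K/8$ indices with
$\langle h,\zeta_b\rangle\le Q$. By \eqref{subset},
\[
|\bar\zeta_I|=\langle h,\bar\zeta_I\rangle\le|\bar\zeta_I-\bar\zeta_{I'}|+Q
\le(4+16)\Psi(x)+Q .
\]
Adding $|x-\bar\zeta_I|\le4\Psi(x)$ gives the first claim.

Now condition on the first $K/2$ vectors, so that $h$ is fixed. If $Q>y\ge0$,
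then at least $3K/8$ of the $K/2$ independent variables
$\langle h,\zeta_b\rangle$, $b>K/2$, exceed $y$. For $y=\theta$, Hoeffding's
inequality gives
\[
\P(Q>\theta)\le\exp\{-K(0.75-0.55)^2\}=e^{-K/25}.
\]
For $y^2>4v$, Chebyshev's inequality and a union bound give
\[
\P(Q>y)\le2^{K/2}(v/y^2)^{3K/8}\le(4v/y^2)^6 .
\]
Hence $\E Q^4\le Cv^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
There is $\alpha>0$, depending only on $\sigma$ and $\vartheta$, with the
following property. If the error belongs to $\cU$, $\E g^2(W)\le1$ and
$g^2\le\alpha m$, then
\[
\P\Big(m^{-1/2}\sum_{i=1}^mg(W_i)U_i\le1/6\Big)\ge0.46 .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\alpha\to0$. The
variances of the sums are at most $\sigma^2$, so they converge along a
subsequence. For every $x>0$,
\[
\E\big[g^2(W)U^2\1\{|g(W)U|>x\sqrt m\}\big]\le\vartheta(x/\sqrt\alpha)\to0 .
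\]
By Lindeberg's theorem, the sums converge along this subsequence to a centered,
possibly degenerate, normal law. The limit inferior of the probabilities is then
at least $1/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $n_0=1$, and let $n_k$ be integers with
$n_k\ge\max\{k\pi_kn_{k-1},(k+1)^3\}$. Put $\gamma_k=\omega_kn_{k-1}$. Then
$\gamma\in\mathcal G$ and $\gamma_k\ge k^3$. At $n=n_k$,
\[
\beta_k\ge k\pi_k/n,\qquad R_n^*=S_k/n,\qquad R_n^\circ=\pi_k/n .
\]
Consequently, a nonnegative sequence $r_n$ which is $O(R_n^\circ)$ for every
$\gamma\in\mathcal G$ is $O(1/n)$.
\end{lemma}

\begin{proof}
The first claims follow from $\beta_k=1/n_{k-1}$ and $\beta_{k+1}=1/n_k$. If
$nr_n$ is unbounded, we can choose the $n_k$ so that also
$n_kr_{n_k}\ge k\pi_k$. For the resulting $\gamma$ we have
$r_{n_k}\ge kR_{n_k}^\circ$.
\end{proof}

\end{document}
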